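# Batch Random Forest Prediction at the Cost of a Minimum Spanning Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with a trained binary random forest when the features of test examples must be purchased. Averaging $K$ random trees estimates the forest's score with variance at most $1/(4K)$, and takes $NK$ tree evaluations on $N$ examples. We give a batch algorithm that is unbiased and meets the same variance bound on every example. Its expected number of evaluations is $O(KW+N\sqrt{K\log(N+n+2)})$. Here $n$ is the number of training examples, and $W\le N$ is the weight of a minimum spanning tree of the batch, with distance measured by the fraction of trees that vote differently. The algorithm does not know these distances and makes no assumption about the data.

The term $KW$ is optimal up to an absolute constant, in the following minimax sense. Fix $K\ge36$, any metric with distances at most one and spanning weight $W$, and a sufficiently large, equally weighted forest of stumps on distinct features. Every method that attains this accuracy on all batches needs $\Omega(KW+N\sqrt K)$ features on some batch whose distances are bounded by that metric. A variant of the algorithm that serves examples one at a time loses a factor $O(\log^2 2K)$ on the first term.

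## 1 Introduction

A search engine scores many documents for each query, and a surveillance system scores many frames of each scene. In both, extracting features can dominate the cost of prediction, and the budget constrains the *average* cost over many examples.

Nan, Wang and Saligrama (2015) brought random forests (Breiman, 2001) into this setting and identified the main obstacle. A forest is accurate because its trees are diverse, but diverse trees read different features. Their algorithm makes each tree cheap. For the forest as a whole they use the sum of the trees' costs, so doubling the number of trees doubles the budget. This leaves open what the accuracy of a $K$-tree forest has to cost.

We show that this cost can be shared among test examples. Define the distance between two examples as the fraction of trees that vote differently on them. Let $W$ be the least total length of edges that connect every test example to an example whose votes are already known. Our algorithm pays for $O(K)$ tree evaluations per *unit of length*, plus about $\sqrt K$ per example. When the features are polynomials in $d\ge2$ latent variables, and $d$, the degree and the tree size are fixed, $W=O(N^{1-1/d})$ for any number of features. The average cost then falls from $K$ trees to $O(KN^{-1/d}+\sqrt{K\log(N+n+2)})$.

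The natural approach is to estimate the difference in score along each edge of the spanning tree. Errors then accumulate along paths, and the usual multilevel remedy loses logarithmic factors. We avoid this loss with a new sampling routine. For any binary string with $J$ switches, it returns an unbiased estimate of the *whole string* after $O(1+J)$ expected reads, with average variance $O(J)$. Neither bound depends on the length of the string.

We complement the algorithm with a lower bound for every metric. It applies to all adaptive acquisition procedures, biased or not, on large forests whose trees do not share features.

**Related Work:** Cost-sensitive ensembles have been obtained by penalized boosting (Xu et al., 2012), by cost-weighted splits (Nan et al., 2015) and by joint pruning (Nan et al., 2016). Aronsson et al. (2026) survey adaptive feature acquisition. Sequential tests stop polling a forest once its majority is clear (Hernández-Lobato et al., 2009; Schwing et al., 2011). These ensemble methods treat each test example separately. Our algorithm takes the forest as given and can be run after any training or pruning method.

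Alon et al. (2023) reduce the number of weak hypotheses in boosting from about $\gamma^{-2}$ to about $\gamma^{-1}$, assuming edge $\gamma$ and a base class of bounded VC dimension. Their quadratic saving concerns learning a new classifier. We estimate the score of an existing one, and use no labels or margin.

The closest techniques come from Monte Carlo integration. Estimating many related means through their differences is the multilevel method of Heinrich (2001); see also Giles (2008). Removing bias by randomly continuing a recursion and reweighting is a known device (Rhee and Glynn, 2015), and our sampling routine uses it. Our online variant is a multilevel scheme on nested nets, as in cover trees (Beygelzimer et al., 2006).

Spanning trees with few crossings are central to range searching (Chazelle and Welzl, 1989). Björklund and Lingas (2001) used Hamming spanning trees to speed up products of matrices that are given in full, whereas we pay to see each entry. We also use the standard analysis of multiplicative weights (Arora et al., 2012) and the argument behind the van Trees inequality (Gill and Levit, 1995). To our knowledge, the sampling routine and the matching bounds in terms of $W$ are new.

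## 2 Spanning-Tree Forest Prediction

An example is a point in a product of feature domains. A forest is a distribution $\mu$ on finitely many decision trees $h$ with votes in $\{0,1\}$, and its score is
$$f(x)=E_{h\sim\mu}[h(x)].$$
We are given the forest, $n\ge0$ fully observed training examples, and a batch $X$ of $N$ test examples whose features are hidden. Acquiring a feature of one test example has a fixed cost that depends on the feature.

Let $\kappa$ be the largest total feature cost of a root-to-leaf path in the forest. This is the max-cost that the tree construction of Nan et al. (2015) is designed to control. Evaluating one tree on one test example costs at most $\kappa$.

**Definition.** For an integer $K\ge1$, a randomized acquisition procedure is *$K$-accurate* if its outputs satisfy
$$E\big(\hat f(x)-f(x)\big)^2\le \frac1{4K}$$
for every batch $X$ of size $N$ and every $x\in X$.

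Averaging $K$ independent trees is $K$-accurate and costs at most $\kappa NK$. To describe our improvement, define the pseudometric
$$\rho(x,x')=\Pr_{h\sim\mu}[h(x)\ne h(x')].$$
The *anchors* are the training examples together with a fictitious example $x_0$ on which every tree votes $0$. Votes and scores of anchors are free.

**Definition.** A *skeleton* is an acyclic graph on the test examples and anchors in which each component contains exactly one anchor. The *spanning weight* $W$ is the least total $\rho$-length of a skeleton.

A skeleton has $N$ edges, so $W\le N$. A shortest skeleton is a minimum spanning tree of the graph in which all anchors are merged. Throughout, we write
$$\Lambda=\ln(N+n+2),\qquad r=\sqrt{\Lambda/K},\qquad s=\lceil 24\sqrt{K\Lambda}\,\rceil .$$
Note that $\Lambda>1$ and $24\Lambda/s\le r$.

### 2.1 Our Algorithm

**During Training:** The forest may be trained in any way. We store its votes and scores on the anchors.

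**During Prediction:** SpanRF first orders the batch so that a typical tree seldom changes its vote along the order. It then learns which examples need more sampling effort. Finally it draws trees and estimates each tree's votes on the entire batch from a few evaluations. All random draws below are fresh, and $\mathbf 1_I$ denotes the indicator vector of $I$.

---

**Algorithm 1: SpanRF**

If $K\le\Lambda$, average $K$ random trees on every example and stop. Otherwise:

1. **Order.** Evaluate $s$ random trees on all of $X$, and let $\hat\rho$ be their empirical disagreement distance. Find a shortest skeleton under $\hat\rho$, of $\hat\rho$-length $\hat W$. Let $a(x)$ be the anchor of the component of $x$. List $X$ in depth-first order from the anchors, one component after another. Set
$$t=2\hat W+Nr,\qquad u=\max(1,t),$$
and let $\beta$ be the power of two in $[2N/u,\,4N/u)$.

2. **Weight.** Let $\pi_1$ be uniform on $X$. For $j=1,\dots,s$, draw a tree $h_j$, evaluate it on all of $X$, and set
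$$\pi_{j+1}(x)\propto\pi_j(x)\Big(1+\frac{v(x;h_j,\pi_j)}{3\beta}\Big),$$
where $v$ is defined below.

3. **Estimate.** Repeat $K'=\lceil576Kt/u\rceil$ times: draw $h\sim\mu$ and a uniform $j\in\{1,\dots,s\}$, compute $\hat g=\text{Recover}(h,\pi_j)$, and set
$$Y(x)=\big(1-2h(a(x))\big)\,\hat g(x).$$
Return $\hat f(x)$, equal to $f(a(x))$ plus the average of the $K'$ values $Y(x)$.

**Subroutine: Recover$(h,\pi)$**

1. Define $g_h(x)=\mathbf 1[h(x)\ne h(a(x))]$. Form an implicit string $g$ by writing $1+\lfloor N\pi(x)\rfloor$ copies of $g_h(x)$ for each $x$ in the list. Reading a position takes at most one tree evaluation.
2. Pad $g$ with zeros to a multiple of $\beta$ and cut it into blocks of length $\beta$.
3. In each block $I$, read a uniform position $y$ and call Probe$(I,0,y)$.
4. Return $\hat g$, where $\hat g(x)$ is the average of the outputs at the copies of $x$.

**Subroutine: Probe$(I,b,y)$**

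Here $I$ is an interval whose length is a power of two, $b\in\{0,1\}$ is a baseline, and the position $y\in I$ has been read.

1. If $g(y)=b$, return the zero vector.
2. If $|I|=1$, return $(1-2b)\mathbf 1_I$.
3. Let $I',I''$ be the halves of $I$. Read independent uniform positions $y'\in I'$, $y''\in I''$ and $z\in I$.
4. Set $U=(1-2b)\mathbf 1_I+\text{Probe}(I',1-b,y')+\text{Probe}(I'',1-b,y'')$.
5. If $g(z)\ne b$, return $U$. Otherwise return $U+2\,\text{Probe}(I_y,b,y)$, where $I_y$ is the half containing $y$.

---

In Step 1 we have $r<1$, so $u\le3N$ and $\beta\ge1$. The quantity $v(x;h,\pi)$ is the average, over the copies of $x$, of the variance of Probe's output at that copy in Recover$(h,\pi)$. Once $h$ has been evaluated on all of $X$, it can be computed exactly from recursion (1) below. The expected number of arithmetic operations is polynomial in $N$, $n$, $K$ and the size of the forest.

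### 2.2 Bounding the Cost of the Forest

We begin with Probe. Fix a binary string $g$, and run Probe$(I,b,y)$ with $y$ uniform in $I$. We use the following terms:

- $V_i(I,b)$ is the variance of output coordinate $i\in I$.
- $Q(I,b)$ is the expected number of reads, not counting $y$.
- $J(I)$ is the number of *switches* in $I$, that is, of adjacent pairs of unequal bits.

**Lemma 2.1.** *Let $\alpha$ be the fraction of positions in $I$ where $g\neq b$. The output of Probe has mean $(g-b)\mathbf 1_I$, and*
$$V_i(I,b)\le3(|I|-1),\qquad \frac1{|I|}\sum_{i\in I}V_i(I,b)\le6J(I),\qquad Q(I,b)\le3\alpha+18J(I).$$

*Proof.* We use induction on $|I|$, for both baselines at once. If $|I|=1$, the output is exactly $(g-b)\mathbf 1_I$ and nothing more is read.

Let $|I|\ge2$. Fix $i\in I$, let $H$ be the half containing $i$, and put $e=g(i)-b$. The law of $U$ does not depend on $y$, so we may regard $U$ as always defined and independent of $y$, $z$ and the call in line 5. By induction, $U_i$ has mean $(1-2b)+g(i)-(1-b)=e$ and variance $V_i(H,1-b)$.

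When $y\in H$, let $T$ be coordinate $i$ of Probe$(H,b,y)$. Given $y\in H$, it has mean $e$ and variance $V_i(H,b)$, and it is independent of $z$. It vanishes whenever $g(y)=b$. Coordinate $i$ of the output therefore equals
$$\mathbf 1[g(y)\ne b]\,U_i+2\cdot\mathbf 1[y\in H,\ g(z)=b]\,T .$$
The two indicators have probabilities $\alpha$ and $(1-\alpha)/2$, so the mean is $\alpha e+(1-\alpha)e=e$. Since $T\neq0$ implies $g(y)\ne b$, the second moment is
$$\alpha\big(V_i(H,1-b)+e^2\big)+2(1-\alpha)\big(V_i(H,b)+e^2\big)+2(1-\alpha)e^2 ,$$
where the last summand is the cross term. Subtracting $e^2$ gives
$$V_i(I,b)=\alpha V_i(H,1-b)+2(1-\alpha)V_i(H,b)+3(1-\alpha)e^2. \tag{1}$$
Hence $V_i(I,b)\le 2\cdot3(|I|/2-1)+3=3(|I|-1)$.

Write $J=J(I)$, so that $J(I')+J(I'')\le J$. The average of $e^2$ over $I$ is $\alpha$. Averaging (1) and applying the induction hypothesis,
$$\frac1{|I|}\sum_{i\in I}V_i(I,b)\le\Big(1-\frac\alpha2\Big)6J+3\alpha(1-\alpha)=6J-3\alpha\big(J-(1-\alpha)\big).$$
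The subtracted term is nonnegative if $J\ge1$. If $J=0$, then $\alpha\in\{0,1\}$ and the term vanishes.

For the reads, note that the call in line 5 would read nothing if it were made with $g(y)=b$. Thus
$$Q(I,b)=3\alpha+\sum_{H\in\{I',I''\}}\Big(\alpha\,Q(H,1-b)+\frac{1-\alpha}2\,Q(H,b)\Big).$$
The fractions of the two halves on which $g\ne b$ sum to $2\alpha$. By induction,
$$
\begin{aligned}
Q(I,b)&\le3\alpha+\alpha\big(6(1-\alpha)+18J\big)+\frac{1-\alpha}2\,(6\alpha+18J)\\
&=3\alpha+18J-9(1-\alpha)(J-\alpha).
\end{aligned}
$$
Again the subtracted term is nonnegative if $J\ge1$ and vanishes if $J=0$. ∎

Next we show that Step 1 finds a good skeleton. Let $W'$ be the true $\rho$-length of the skeleton it selects. Let $\Delta$ be the largest value of $\max(0,\rho-2\hat\rho)$ over all pairs of points among the test examples and anchors.

**Lemma 2.2.** *We have $E\Delta\le r$ and $E\hat W\le W$. Consequently, $Et$ and $EW'$ are at most $2W+Nr$, and $E[W'/t]\le2$.*

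*Proof.* If a pair has $\rho-2\hat\rho>\tau\ge0$, then $\rho>\tau$ and $\hat\rho<\rho/2$. By the Chernoff bound this has probability at most $e^{-s\tau/8}$. There are at most $e^{2\Lambda}$ pairs, so
$$E\Delta\le\int_0^\infty\min\big(1,e^{2\Lambda-s\tau/8}\big)\,d\tau=\frac{16\Lambda+8}{s}\le r.$$
A fixed shortest $\rho$-skeleton has expected $\hat\rho$-length $W$, so $E\hat W\le W$. Finally, $W'\le2\hat W+N\Delta$, and hence $W'/t\le1+\Delta/r$. The remaining claims follow by taking expectations. ∎

For a tree $h$, let $\operatorname{cut}(h)$ count the edges of the selected skeleton whose endpoints receive different votes. Then $E_{h\sim\mu}\operatorname{cut}(h)=W'$.

**Lemma 2.3.** *Fix the outcome of Step 1, a tree $h$ and a distribution $\pi$ on $X$. Recover$(h,\pi)$ makes at most $8u+36\operatorname{cut}(h)$ evaluations in expectation. Its output satisfies $E\hat g(x)=g_h(x)$ and*
$$\operatorname{Var}\hat g(x)\le v(x;h,\pi)\le3\beta,\qquad \sum_x\pi(x)\,v(x;h,\pi)\le\frac{48\operatorname{cut}(h)}u .$$

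*Proof.* Walk around each component in depth-first order, starting and ending at its anchor, where we set $g_h=0$. Each edge is traversed twice, and $g_h$ changes exactly on the edges counted by $\operatorname{cut}(h)$. The padded string arises from the concatenated walks by deleting and repeating entries. It therefore has at most $2\operatorname{cut}(h)$ switches.

Before padding, the string has length at most $2N$, so there are at most $2N/\beta+1\le2u$ blocks. By Lemma 2.1, a block $I$ takes at most $4+18J(I)$ expected reads. This gives the bound on evaluations.

The mean and the pointwise variance bounds follow from Lemma 2.1, because the variance of an average is at most the average of the variances. Finally, $x$ has at least $N\pi(x)$ copies. So $\sum_x\pi(x)v(x;h,\pi)$ is at most $1/N$ times the sum of the variances at all positions. That sum is at most $6\beta\cdot2\operatorname{cut}(h)$, and $\beta\le4N/u$. ∎

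We can now prove the main result.

**Theorem 2.4.** *For every binary forest, training set and batch, SpanRF is unbiased on every example and is $K$-accurate. Its expected total feature cost is*
$$O\Big(\kappa\big(KW+N\sqrt{K\Lambda}\big)\Big),$$
*where the implied constant is absolute.*

*Proof.* If $K\le\Lambda$, the claim holds because $NK\le N\sqrt{K\Lambda}$. Assume $K>\Lambda$, fix $x\in X$, and let $E_1$ denote expectation given Step 1.

We have $h(x)-h(a(x))=(1-2h(a(x)))\,g_h(x)$. Given Steps 1 and 2, the values $Y(x)$ are therefore independent, each with mean $f(x)-f(a(x))$. This proves unbiasedness.

To bound the variance, write $v_j=v(\cdot\,;h_j,\pi_j)$. The inequalities $2^w\le1+w\le e^w$ for $w\in[0,1]$ give
$$2^{\sum_jv_j(x)/(3\beta)}\le\sum_{x'\in X}\prod_{j=1}^s\Big(1+\frac{v_j(x')}{3\beta}\Big)=N\prod_{j=1}^s\Big(1+\frac{\langle\pi_j,v_j\rangle}{3\beta}\Big)\le N e^{\sum_j\langle\pi_j,v_j\rangle/(3\beta)} .$$
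Take logarithms and apply Lemma 2.3. Since $3\beta(\ln N)/s\le Nr/(2u)\le t/(2u)$, we obtain
$$E_1\Big[\frac1s\sum_{j=1}^s v_j(x)\Big]\le\frac1{\ln2}\cdot\frac{t/2+48W'}u\le\frac{t+70W'}u. \tag{2}$$

Given Step 1, the tree $h_j$ is independent of $\pi_j$. The left side of (2) therefore equals $E_1\,v(x;h,\pi_j)$ for the fresh pair $(h,j)$ drawn in Step 3. Also,
$$E_h\,g_h(x)=\rho(x,a(x))\le\min(1,W')\le\frac{t+W'}u .$$
As $g_h^2=g_h$, adding these two bounds gives $E_1Y(x)^2\le(2t+71W')/u$. Dividing by $K'$ and using Lemma 2.2,
$$E\big(\hat f(x)-f(x)\big)^2\le\frac{2+71\,E[W'/t]}{576K}\le\frac1{4K}.$$

It remains to count evaluations. Steps 1 and 2 make $2sN=O(N\sqrt{K\Lambda})$ of them. Since $Kt/u\ge\min(K,KNr)\ge1$, we have $K'\le577Kt/u$. By Lemma 2.3 and $t\le u$, the expected number in Step 3, given Step 1, is at most
$$K'(8u+36W')\le577K(8t+36W').$$
By Lemma 2.2 this has expectation $O(KW+KNr)$, and $Kr=\sqrt{K\Lambda}$. Each evaluation costs at most $\kappa$. ∎

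### 2.3 A Lower Bound for Every Metric

Let $\delta$ be a metric on $\{0,1,\dots,N\}$ with values at most $1$, and let $W(\delta)$ be the weight of its minimum spanning tree. A batch $x_1,\dots,x_N$ is *dominated by $\delta$* if $\rho(x_i,x_k)\le\delta(i,k)$ for all $0\le i,k\le N$. Such a batch has $W\le W(\delta)$.

**Theorem 2.5.** *Let $K\ge36$, let $\delta$ be as above, and let $M$ be sufficiently large in terms of $K$ and $\delta$. Take any training set and any forest of $M$ equally weighted, nonconstant trees on pairwise disjoint sets of features, each feature costing at least $c_{\min}$. Every $K$-accurate procedure, even one designed for $\delta$, has expected cost*
$$\Omega\Big(c_{\min}\big(K\,W(\delta)+N\sqrt K\big)\Big)$$
*on some batch dominated by $\delta$. The implied constant is absolute.*

For stumps of equal cost, $c_{\min}=\kappa$. Theorems 2.4 and 2.5 then determine the minimax cost over dominated batches up to an absolute constant whenever $W(\delta)\ge N\sqrt{\Lambda/K}$, and within a factor $O(\sqrt\Lambda)$ otherwise.

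*Proof.* Assume $M\ge K$. For each tree, fix one setting of its features that gives vote $0$ and one that gives vote $1$. Fix all unused features arbitrarily. Every matrix $(z_{ij})\in\{0,1\}^{N\times M}$ is then the vote matrix of a batch.

Say that the procedure *touches* $(i,j)$ if it acquires a feature of tree $j$ for example $i$. Its cost is at least $c_{\min}$ times the number of touched entries.

*Step 1: every matrix requires $N\sqrt K/24$ touches in expectation.* Row $i$ has at least $M/2$ equal entries. Among them choose $\lfloor\sqrt K/6\rfloor\ge\sqrt K/12$ disjoint groups, each of size $\lceil2M/\sqrt K\rceil\le3M/\sqrt K$. Flipping one group changes $f(x_i)$ by at least $2/\sqrt K$.

Consider the event that $\hat f(x_i)$ is at distance less than $1/\sqrt K$ from the original score. By Markov's inequality for the squared error, it has probability at least $3/4$ before the flip and at most $1/4$ after it. With the same random bits, the two runs agree until the group is touched. So each group is touched with probability at least $1/2$. Summing over groups and rows proves the claim.

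*Step 2: a random dominated batch.* Put $\theta=200/\sqrt K$. For each integer $\ell\ge0$ with $2^{-\ell}\ge\theta$, join $i$ and $k$ when $\delta(i,k)<2^{-\ell}$. Call each component $C$ that does not contain $0$ a *cluster*, of scale $r_C=2^{-\ell}$. Clusters of different scales are regarded as distinct.

By Kruskal's algorithm, the number of clusters of scale $2^{-\ell}$ equals the number of minimum spanning tree edges of length at least $2^{-\ell}$. For an edge of length $w$, the largest power of two not exceeding $w$ is greater than $w/2$. It is either one of our scales or less than $\theta$. Hence
$$\sum_C r_C\ge W(\delta)/2-N\theta. \tag{3}$$

Independently for each cluster, draw $p_C\in[r_C/16,\,r_C/8]$ with density
$$\lambda_C(p)=\frac{32}{r_C}\sin^2\Big(\frac{16\pi p}{r_C}\Big).$$
This density vanishes at both endpoints, and $\int(\lambda_C')^2/\lambda_C=1024\pi^2/r_C^2$. Given $p=(p_C)$, draw independent bits $\xi_{Cj}\sim\text{Bernoulli}(p_C)$. Set $z_{ij}=1$ exactly when $\xi_{Cj}=1$ for some $C\ni i$.

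A cluster containing exactly one of $i,k$ has scale at most $\delta(i,k)$, and each scale has at most two such clusters. Therefore $\Pr[z_{ij}\ne z_{kj}\mid p]\le\delta(i,k)/2$. This includes $k=0$, with $z_{0j}=0$.

Let $\delta_{\min}$ be the least positive distance. By Hoeffding's inequality, the batch fails to be dominated with probability at most $(N+1)^2e^{-M\delta_{\min}^2/2}$. We take $M$ large enough that this is at most $1/(NM)$.

Given $p$, the score $f(x_i)$ has variance at most $1/(4M)$ and mean
$$\phi_i(p)=1-\prod_{C\ni i}(1-p_C).$$
The triangle inequality in $L^2$ and the bound $\sum_{C\ni i}p_C\le1/4$ give, respectively,
$$E\big(\hat f(x_i)-\phi_i\big)^2\le\frac1K,\qquad \frac{\partial\phi_i}{\partial p_C}\ge\frac34\quad\text{for }C\ni i. \tag{4}$$

*Step 3: an information bound at each example.* When $(i,j)$ is touched, record $\xi_{Cj}$ for all $C\ni i$. The *transcript* consists of these records and the procedure's random bits, and it determines the outputs. Let $\nu_C$ count the distinct recorded bits of cluster $C$, and let $\sigma_C$ count the ones among them.

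Let $q_i$ be the expected number of touches in row $i$. Put $q(C)=\sum_{i\in C}q_i$ and $q=\sum_iq_i$. Then $E\nu_C\le q(C)$.

Given the transcript, the $p_C$ are independent, with densities proportional to $\lambda_C(p_C)\,p_C^{\sigma_C}(1-p_C)^{\nu_C-\sigma_C}$. The logarithmic derivative of this density is
$$S_C=\frac{\lambda_C'(p_C)}{\lambda_C(p_C)}+\frac{\sigma_C-\nu_Cp_C}{p_C(1-p_C)}.$$
The densities vanish at the endpoints, so each $S_C$ has conditional mean zero. Distinct $S_C$ are therefore orthogonal. Integration by parts and (4) give
$$E\big[(\hat f(x_i)-\phi_i)S_C\big]=E\Big[\frac{\partial\phi_i}{\partial p_C}\Big]\ge\frac34\qquad\text{for }C\ni i.$$

Given $p$, each newly recorded bit of $C$ is Bernoulli$(p_C)$ independently of the past. Thus $\sigma_C-\nu_Cp_C$ is the final value of a bounded martingale, with mean zero and second moment $p_C(1-p_C)E[\nu_C\mid p]$. Since $p_C(1-p_C)\ge r_C/19$,
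$$ES_C^2\le\frac{1024\pi^2}{r_C^2}+\frac{19\,q(C)}{r_C}\le\frac{19}{r_C}\Big(q(C)+\frac{540}{r_C}\Big).$$
Apply Bessel's inequality to $\hat f(x_i)-\phi_i$ and the orthogonal family $(S_C)_{C\ni i}$. Together with (4), it yields
$$\sum_{C\ni i}\frac{r_C}{q(C)+540/r_C}\le\frac{34}K\qquad\text{for every }i. \tag{5}$$

*Step 4: averaging over the procedure's own touches.* Keeping a single term of (5) and using $r_C\ge\theta$ gives
$$q(C)+\frac{540}{r_C}\ge\frac{Kr_C}{34}\ge\frac{1080}{r_C}.$$
So $q(C)\ge540/r_C$, and (5) implies $\sum_{C\ni i}r_C/q(C)\le68/K$. Multiply this by $q_i$ and sum over $i$:
$$\sum_Cr_C=\sum_iq_i\sum_{C\ni i}\frac{r_C}{q(C)}\le\frac{68\,q}K.$$
By (3), $q\ge K\,W(\delta)/136-3N\sqrt K$.

At most $NM$ entries are ever touched, so batches that are not dominated contribute at most $1$ to $q$. Some dominated batch therefore has an expected number of touches $q^*\ge K\,W(\delta)/136-4N\sqrt K$. By Step 1, the same batch has $q^*\ge N\sqrt K/24$. Together these give $97q^*\ge K\,W(\delta)/136$, and the theorem follows. ∎

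### 2.4 Discussions of the Algorithm

**Size of $W$.** For any ordering of the batch, $W$ is at most $1$ plus the average number of times that a tree changes its vote along the ordering. For a slowly changing scene, this can be far below the number of frames.

Low intrinsic dimension also forces $W$ to be small. Suppose that for every $k$, any $k$ trees produce at most $Ak^d$ distinct vote patterns on the batch, where $d>1$. Then the batch has an ordering along which every tree changes its vote $O_{A,d}(N^{1-1/d})$ times (Chazelle and Welzl, 1989; in this form, Matoušek, 1999, Section 5.4). The average cost per example is therefore
$$O_{A,d}\Big(\kappa\big(KN^{-1/d}+\sqrt{K\Lambda}\big)\Big).$$
The condition holds for trees with threshold splits when the features are polynomials in $d\ge2$ real latent variables. Indeed, $k$ polynomials of bounded degree in $d$ variables have $O(k^d)$ sign patterns (Pollack and Roy, 1993). The constant $A$ then depends only on $d$, the degree and the tree size.

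**Error against cost.** Since $\hat f$ is unbiased, its expected squared loss against any fixed label exceeds that of the full forest by at most $1/(4K)$. Suppose a bound $W\le\omega N$ is known, and the average budget $B$ is at least a large constant times $\kappa$. Choosing the largest affordable $K$ gives excess loss
$$O\Big(\omega\,\frac\kappa B+\Lambda\,\frac{\kappa^2}{B^2}\Big),$$
compared with the bound $O(\kappa/B)$ for using fewer trees.

For classification, take $K=\lceil\gamma^{-2}\rceil$ and use the median of $O(\log(2N/\eta))$ independent runs. With probability at least $1-\eta$, this recovers the forest's majority vote on every example with $|f(x)-1/2|\ge\gamma$.

**One example at a time.** With $N=1$, SpanRF is an ordinary per-example rule, and $W$ is the distance to the nearest anchor. For larger $N$ it returns to an example many times. When that is impossible, most of the saving survives. The following result is proved in the Appendix.

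**Theorem 2.6.** *Suppose that a fixed sequence of known length $N$ arrives one example at a time, and that features can be acquired only for the current example. There is an unbiased, $K$-accurate procedure that answers each example on arrival and has expected total cost*
$$O\Big(\kappa\big(KW\log^2(2K)+N\sqrt{K\Lambda}\big)\Big).$$

**Regression.** A tree with outputs in $[0,1]$ is the average of the binary trees $\mathbf 1[h\ge\tau]$ over uniform $\tau\in[0,1]$, and these read the same features. Theorems 2.4 and 2.6 therefore hold for such forests, with $\rho(x,x')=E|h(x)-h(x')|$.

**Scope.** The saving disappears when $W$ is of order $N$. The constants in Algorithm 1 are large and were chosen for short proofs, and we report no experiments. Theorem 2.5 is a minimax statement for trees with disjoint features. A particular batch, or a forest that reuses features heavily, may admit cheaper prediction.

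## 3 Conclusion and Future Work

The accuracy guarantee of $K$ random trees can be obtained for $O(K)$ evaluations per unit length of a minimum spanning tree of the batch, plus $O(\sqrt{K\Lambda})$ per example. For large forests of equal-cost stumps on distinct features, the first term is minimax optimal for every metric, and the second is optimal up to $\sqrt\Lambda$. It remains open whether that factor is needed, and whether online prediction must lose a logarithm. Our bounds also suggest training forests with a penalty on $W$, which would let trees use diverse features while encouraging each of them to vote alike on nearby examples.

## Appendix

**Proof of Theorem 2.6.** As before, we may assume $K>\Lambda$. Put $L=\lceil\log_2(1/r)\rceil$, so that $r/2<2^{-L}\le r$ and $1\le L=O(\log 2K)$.

Draw $s$ trees in advance and evaluate them on each arriving example. They define $\hat\rho$, $\hat W$ and $\Delta$ as in Lemma 2.2. Also draw independent samples of trees $\mathcal H_1,\dots,\mathcal H_{L+1}$, of sizes
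$$|\mathcal H_\ell|=\lceil40KL2^{-\ell}\rceil\quad(\ell\le L),\qquad|\mathcal H_{L+1}|=\lceil40K2^{-L}\rceil .$$

Anchors have level $0$, and $\hat f=f$ on them. The level of an arriving example $x$ is the least $\ell\in\{1,\dots,L\}$ such that every anchor, and every earlier example of level at most $\ell$, is at $\hat\rho$-distance more than $2^{-\ell}$ from $x$. If there is no such $\ell$, the level is $L+1$.

If $x$ has level $\ell$, then some anchor or earlier example $x'$ of lower level satisfies $\hat\rho(x,x')\le2^{1-\ell}$. For $\ell=1$ any anchor will do, and for $\ell>1$ this follows because the condition failed at $\ell-1$. Evaluate $\mathcal H_\ell,\dots,\mathcal H_{L+1}$ on $x$, store the votes, and output
$$\hat f(x)=\hat f(x')+\frac1{|\mathcal H_\ell|}\sum_{h\in\mathcal H_\ell}\big(h(x)-h(x')\big).$$
The required votes on $x'$ are available because its level is lower.

Condition on the first $s$ trees, which fix all levels and all choices of $x'$. Following these choices from $x$ to an anchor uses each level at most once. The error is therefore a sum of independent centered terms, and the estimate is unbiased.

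The term at level $\ell$ has variance at most $(2^{2-\ell}+\Delta)/|\mathcal H_\ell|$. Since $2^{-L}>r/2$, the total conditional variance is at most
$$L\cdot\frac{4+2\Delta/r}{40KL}+\frac{2+2\Delta/r}{40K}.$$
By Lemma 2.2 its expectation is at most $1/(4K)$.

The first $s$ trees and $\mathcal H_{L+1}$ take $O(\sqrt{K\Lambda})$ evaluations per example. An example of level $\ell\le L$ takes $O(KL2^{-\ell})$ more.

The examples of level $\ell\le L$ are more than $2^{-\ell}$ from one another and from all anchors under $\hat\rho$. The depth-first walks around a shortest $\hat\rho$-skeleton start at anchors, visit all these examples, and have total length $2\hat W$. Hence there are at most $2^{\ell+1}\hat W$ examples of level $\ell$.

Summing over levels gives $O(KL^2\hat W+N\sqrt{K\Lambda})$ evaluations. Each costs at most $\kappa$, and $E\hat W\le W$. ∎
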